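# On the cost of resampling the pilot density in weighted bootstrap deconvolution bands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence bands for a kernel deconvolution estimator with bandwidth $h$ are often scaled by a pilot estimate, with bandwidth $\lambda$, of the density of the observations. A weighted bootstrap can hold the pilot fixed or recompute it, and the analogy with the bootstrap-$t$ favors recomputing. We show that the analogy fails for ordinary smooth errors when $\lambda$ is smaller than $h$ by a power of $n$. Recomputing counts the noise of the pilot twice, and we find the resulting overcoverage, with its constant. Its order is $h^2\log n/(n\lambda^3)$ if $h^4/(n\lambda^5)\to0$, and $(\log n)^{3/2}/\sqrt{n\lambda}$ if this ratio grows polynomially. Holding the pilot fixed gives an error smaller by a power of $n$. We assume a fixed number of replicates, nonrandom polynomial bandwidths, smooth kernels and a smooth positive observation density, and the bias is either ignored or negligible. The results hold for all weights with an exponential moment if $h^5/(n\lambda^6)$ grows polynomially. For Gaussian weights and a rapidly decreasing deconvolution kernel, that restriction is not needed.

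**Keywords:** Deconvolution, weighted bootstrap, studentization, confidence band, coverage error.

**Mathematics Subject Classification:** 62G07, 62G09, 62G15

## 1 Introduction

Suppose that we observe iid variables $X_i=Z_i+\epsilon_i$, $i=1,\dots,n$, with density $g$. The $Z_i$ have an unknown density $f$, and the errors $\epsilon_i$ are independent of them with known characteristic function $\phi_\psi$. For a kernel with Fourier transform $\phi_K$, the deconvolution estimator of $f^{(\ell)}$, $\ell\ge0$, is

$$f_n^{(\ell)}(t)=\frac1{nh^{\ell+1}}\sum_{i=1}^nL_n^{(\ell)}\Big(\frac{t-X_i}h\Big),\qquad L_n^{(\ell)}(x)=\frac1{2\pi}\int(-is)^\ell e^{-isx}\frac{\phi_K(s)}{\phi_\psi(s/h)}\,ds. \tag{1}$$

For ordinary smooth errors its asymptotic variance is proportional to $g(t)$, which can be estimated by the pilot

$$\widehat g_n(t)=\frac1{n\lambda}\sum_{i=1}^n\mathcal H\Big(\frac{t-X_i}\lambda\Big). \tag{2}$$

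The bands of Bissantz et al. (2007) are based on the maximal deviation. Leaving the bias aside for now, this is

$$T=c_n\sup_{0\le t\le1}\frac{|f_n^{(\ell)}(t)-Ef_n^{(\ell)}(t)|}{\sqrt{\widehat g_n(t)}}, \tag{3}$$

where $c_n$ is a normalizing constant. Al-Sharadqah, Mojirsheibani and Pouliot (2020) draw iid weights $\xi_i$ and multiply the $i$th terms of (1) and (2) by $1+\xi_i-\bar\xi$. This gives $f_{nn}^{(\ell)}$ and $\widehat g_{nn}$, and two bootstrap versions of (3):

$$\widetilde T=c_n\sup_{0\le t\le1}\frac{|f_{nn}^{(\ell)}(t)-f_n^{(\ell)}(t)|}{\sqrt{\widehat g_n(t)}},\qquad \widehat T=c_n\sup_{0\le t\le1}\frac{|f_{nn}^{(\ell)}(t)-f_n^{(\ell)}(t)|}{\sqrt{\widehat g_{nn}(t)}}. \tag{4}$$

They prove that both have the same limit law as $T$. They recommend $\widehat T$, by analogy with the bootstrap-$t$ for smooth functions of means (Hall 1992).

We ask what recomputing the pilot actually does to the coverage probability. Deconvolution has a feature that is absent from the classical setting. The ill-posedness forces $h$ to be large, while $g$ is estimated directly, so the pilot is typically *rougher* than the estimator that it scales. With Laplace errors, for instance, every pair of bandwidths allowed in their theorem for $\widehat T$ has $\lambda/h\to0$ at a polynomial rate.

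The variance of the bootstrap numerator averages the data over windows of length $h$, so it does not reproduce the fluctuations of $\widehat g_n$ at scale $\lambda$. These fluctuations act as independent noise. The denominators of $T$ and $\widetilde T$ contain one copy of this noise, while that of $\widehat T$ contains two. Moreover, the supremum moves toward a dip of the denominator, so centered noise produces a systematic increase. Theorem 1 computes the resulting overcoverage of the band based on $\widehat T$, and shows that the band based on $\widetilde T$ is more accurate by a power of $n$. It assumes smooth kernels, a smooth $g$ and a fixed number of replicates. It also requires either a sufficiently rough pilot, or Gaussian weights with a rapidly decreasing kernel.

The accuracy of bootstrap bands has been studied by Hall (1991, 1993), Chernozhukov et al. (2014) and Cattaneo et al. (2026), and for deconvolution by Kato and Sasaki (2018). Koike (2024) and Das (2026) obtain higher-order coverage results for maxima of high-dimensional sums and self-normalized sums with nondegenerate covariance. Imai (2026) shows that estimated standard errors can cause undercoverage, and corrects for it by means of a Gaussian process divided by an independent random denominator. In these last three papers the denominator is either nonrandom or a sample moment of the summands in the numerator, so a second, finer scale does not arise. We know of no earlier determination of the order of the coverage error for $\widehat T$.

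The closest earlier idea comes from the block bootstrap. Davison and Hall (1993) and Götze and Künsch (1996) showed that second-order correctness is lost when the resampled studentizer does not match the bootstrap variance. Hall and Kang (2001) found no general first-order gain from recomputing a bandwidth in each resample. In a simulation for a different model, Sunada (2026) observed that recomputing a plug-in standard error inflated the bootstrap supremum further. Our contribution is the exact size of such an effect for the statistics (4), including a phase transition at $h^4\asymp n\lambda^5$.

## 2 Main results

### 2.1 Preliminaries

**Assumption A0.** The function $\phi_\psi$ has no real zeros, and $s^\beta\phi_\psi(s)\to C_0\ne0$ as $s\to\infty$, for some $\beta\ge0$. The function $\phi_K$ is real, even, continuous and supported in $[-1,1]$, with $\phi_K(0)=1$.

Under A0, $\mathcal K_n=h^\beta L_n^{(\ell)}$ converges in $L^2$ to a nonzero function $\mathcal K$. Put

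$$C_1=\|\mathcal K\|_2^2,\qquad C_2=\|\mathcal K'\|_2^2/C_1,\qquad c_n=(nh^{2\beta+2\ell+1}/C_1)^{1/2}.$$

**Assumption A1.** For some $C,c>0$, we have $|\mathcal K_n(x)|\le C(1+|x|)^{-2}$ and $\|\mathcal K_n-\mathcal K\|_2\le Ch^c$.

We call $\mathcal K_n$ *rapidly decreasing* if $\sup_{n,x}|x|^q|\mathcal K_n(x)|<\infty$ for every $q\ge0$. Since $\mathcal K_n$ is band-limited, its derivatives are convolutions of $\mathcal K_n$ with fixed Schwartz functions, and they inherit these bounds. Both A1 and rapid decrease hold if $\phi_K\in C^\infty$ and $1/\phi_\psi$ is a polynomial, as it is for Laplace errors.

**Assumption A2.** The density $g$ is bounded. On a neighborhood of $[0,1]$ it is positive and twice continuously differentiable.

**Assumption A3.** The bandwidths are nonrandom, with $h=n^{-a+o(1)}$, $\lambda=n^{-\delta+o(1)}$ and $0<a<\delta<1$.

**Assumption A4.** The weights are iid, independent of the data, and have variance one and a finite moment generating function near zero.

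**Assumption (H).** The kernel $\mathcal H$ is a symmetric, compactly supported probability density of class $C^2(\mathbb R)$.

The smoothness required of $g$ and $\mathcal H$ is stronger than in Al-Sharadqah et al. (2020). Write

$$u=\sqrt{2\log(1/h)},\qquad d_n=u+u^{-1}\log\{\sqrt{C_2}/(2\pi)\},\qquad \Lambda(x)=\exp(-2e^{-x}). \tag{5}$$

The limit theorems quoted in the Introduction say, under their own conditions, that $u(T-d_n)$, $u(\widetilde T-d_n)$ and $u(\widehat T-d_n)$ all converge in law to $\Lambda$. They therefore cannot distinguish the two bootstraps.

### 2.2 The coverage of the two bands

Draw $B$ independent sets of weights, and let $\widetilde T_{(k)}$ and $\widehat T_{(k)}$ be the $k$th smallest of the $B$ values of each statistic in (4). A statistic is set to $\infty$ if its density estimate is not positive throughout $[0,1]$. The band

$$f_n^{(\ell)}(t)\pm c_n^{-1}\,\widehat T_{(k)}\sqrt{\widehat g_n(t)},\qquad 0\le t\le1,$$

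covers $Ef_n^{(\ell)}$ when $T\le\widehat T_{(k)}$, and similarly for $\widetilde T_{(k)}$. The nominal level is $k/(B+1)$.

Let $V(x)=\int\mathcal H(x-y)\,d\mathbb W(y)$, where $\mathbb W$ is a two-sided Brownian motion, and define

$$m(\theta)=E\sup_{x\in\mathbb R}\{V(x)-x^2/\theta\},\qquad\theta>0. \tag{6}$$

With $\theta_n=h^2/\sqrt{n\lambda^5}$ and $\theta_n(t)=\theta_n/(C_2\sqrt{g(t)})$, put

$$\Delta_n=\frac{\log(1/h)}{\sqrt{n\lambda}}\int_0^1\frac{\sqrt2\,m\big(\sqrt2\,\theta_n(t)\big)-m\big(\theta_n(t)\big)}{\sqrt{g(t)}}\,dt. \tag{7}$$

This quantity is positive, by Lemma 1 below.

**Theorem 1** *Let A0–A4 and (H) hold, and fix $1\le k\le B$. Suppose that at least one of the following holds:*

(a) $5a<6\delta-1$;

(b) *the weights are Gaussian and $\mathcal K_n$ is rapidly decreasing.*

*Then, as $n\to\infty$:*

(i) *For some $c>0$,*

$$P\{T\le\widetilde T_{(k)}\}=\frac k{B+1}+O(n^{-c}\Delta_n). \tag{8}$$

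(ii) *The band with the recomputed pilot overcovers:*

$$P\{T\le\widehat T_{(k)}\}=\frac k{B+1}+\Big(\frac k{B+1}\sum_{j=k+1}^{B+1}\frac1j+o(1)\Big)\Delta_n. \tag{9}$$

*Both statements remain true with $f^{(\ell)}$ in place of $Ef_n^{(\ell)}$ in (3), provided that $c_n\sup_{[0,1]}|Ef_n^{(\ell)}-f^{(\ell)}|=O(n^{-c}\Delta_n)$ for some $c>0$.*

The bias condition holds, for example, if $f$ is normal and $\phi_K=1$ near zero. Lemma 1 also makes (7) explicit on both sides of the transition.

**Corollary 1** *In Theorem 1, if $h^4/(n\lambda^5)\to0$, then*

$$\Delta_n\sim\frac{\|\mathcal H'\|_2^2}{4C_2}\int_0^1\frac{dt}{g(t)}\cdot\frac{h^2\log(1/h)}{n\lambda^3}.$$

*If $h^4/(n\lambda^5)\to\infty$, then*

$$\Delta_n\sim(\sqrt2-1)\|\mathcal H\|_2\int_0^1\frac{dt}{\sqrt{g(t)}}\cdot\frac{\log(1/h)\sqrt{\log\theta_n}}{\sqrt{n\lambda}}.$$

**Remark 1** In the first regime the maximizer slides a short way along the local slope of the pilot. In the second it selects the deepest of many dips. In both, $\Delta_n$ exceeds the variance of the pilot, which is of order $1/(n\lambda)$, by a power of $n$.

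For $\widehat T$, Al-Sharadqah et al. (2020) require $nh^{2(\beta+\ell)+1}/\log(1/h)\to\infty$ and $\delta\in(1/5,1/2)$. If $\beta+\ell\ge2$, this gives $a\le1/5<\delta$. Case (b) then covers all of their exponents $a>0$ and $\delta$, and case (a) covers at least those with $\delta>1/3$.

As an example, take case (b) with $h=n^{-1/9}$. For $\lambda=n^{-1/5}$ the overcoverage has order $n^{-28/45}\log n$. For $\lambda=n^{-1/3}$ it has order $n^{-1/3}(\log n)^{3/2}$, while (17) below bounds the error with the fixed pilot by $n^{-4/9+o(1)}$.

**Bootstrap weights**

The law of the weights does not appear in (7). Under (a), therefore, no choice of weights satisfying A4 can remove the leading error of $\widehat T$. In particular, matching third moments does not help. When (a) fails, $\Delta_n$ is no larger, up to a factor $n^{o(1)}$, than the error $(nh)^{-1/2}$ of strong approximation. A second-order argument is then needed, and we give it for Gaussian weights only.

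**Remark 2** In Table 2 of Al-Sharadqah et al. (2020), $\widehat T$ has higher coverage than $\widetilde T$ in every matched setting. With Gaussian weights it reaches $0.983$ at nominal level $0.90$. The sign agrees with Theorem 1. However, their kernels and data-driven bandwidths fall outside our assumptions, and in their small samples the extra width often offsets other errors. Our theorem is asymptotic, and it makes no claim of uniformity in $B$.

## 3 Proofs

We may assume $E\xi_1=0$. Write $\|\cdot\|$ for the supremum norm on $[0,1]$, and put

$$e_h=(nh)^{-1/2},\qquad e_\lambda=(n\lambda)^{-1/2},\qquad r=e_\lambda h/\lambda,\qquad D=\min(e_\lambda,r^2).$$

Then $r^2=e_\lambda\theta_n$, and A3 gives, for some $c>0$ and all large $n$,

$$e_\lambda^2\le n^{-c}D;\qquad e_h\le n^{-c}D\ \text{ if (a) holds};\qquad D=r^2\ \text{ if (a) fails}. \tag{10}$$

A statement holds *with overwhelming probability* (w.o.p.) if, for every $q$, it fails with probability $O(n^{-q})$. Implied constants may depend on $q$. Fix a small $\eta>0$. We write $x_n\prec y_n$, or $x_n=O_\prec(y_n)$, if $|x_n|\le n^{C\eta}y_n$ w.o.p., with $C$ independent of $\eta$. Exceptional events contribute negligibly to the expectations below, by boundedness or the Cauchy–Schwarz inequality.

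We use the following consequence of chaining and Gaussian concentration without further comment. If a centered Gaussian process on $[0,1]$ has standard deviation at most $s$ and $L^2$-Lipschitz constant at most $n^Cs$, then its norm is $O(s\sqrt{\log n})$, both w.o.p. and in every $L^p$.

Lemmas 1–3 are proved in the Appendix.

**Lemma 1** *The function $m$ is positive, continuous and nondecreasing. It satisfies $m(\theta)\sim\theta\|\mathcal H'\|_2^2/4$ as $\theta\to0$, and $m(\theta)\sim\|\mathcal H\|_2\sqrt{\log\theta}$ as $\theta\to\infty$. Consequently $m(x\theta)/m(\theta)\to1$ as $x\to1$, uniformly in $\theta$.*

This proves Corollary 1. It also shows that $\Delta_n\asymp u^2e_\lambda m(\theta_n)\ge cu^2D$.

Let $G$ be the law of $X_1$ and $G_n$ the empirical measure. Define

$$\alpha_0=\sqrt n(G_n-G),\qquad \alpha_j=n^{-1/2}\sum_i(\xi_{ij}-\bar\xi_j)\delta_{X_i},\quad 1\le j\le B.$$

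Let $W$ be the centered Gaussian process on $L^2(G)$ with covariance $G(\phi\phi')-G\phi\,G\phi'$.

**Lemma 2** *On a suitable probability space there are independent copies $W_0,\dots,W_B$ of $W$ such that, w.o.p., for all $j$ and all piecewise $C^1$ functions $\phi$ of bounded variation,*

$$|\alpha_j(\phi)-W_j(\phi)|=O(n^{-1/2}\log^2n)\,\mathrm{TV}(\phi).$$

*For Gaussian weights, $\bar\xi_1,\dots,\bar\xi_B$ can be taken independent of all the $\alpha_j$ and $W_j$.*

The approximation of a single $\alpha_j$, $j\ge1$, is due to Horváth et al. (2000). We also need the independence. Next put

$$\kappa_t(x)=(C_1h)^{-1/2}\mathcal K_n\Big(\frac{t-x}h\Big),\qquad \varphi_t(x)=\frac1\lambda\mathcal H\Big(\frac{t-x}\lambda\Big),\qquad g_\lambda(t)=G\varphi_t.$$

With $W^\circ$ an independent copy of $W$, define

$$Y(t)=\frac{W(\kappa_t)}{\sqrt{g_\lambda(t)}},\qquad \nu(t)=-\frac{W^\circ(\varphi_t)}{2\sqrt n\,g_\lambda(t)}. \tag{11}$$

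W.o.p., $\|\nu\|+\lambda\|\nu'\|=O(e_\lambda\sqrt{\log n})$. Let $M=\|Y\|$, and let $\tau$ be the first point at which $|Y|=M$.

To handle absolute values, let $\mathbb T=[0,1]\times\{-1,1\}$. Extend a function $y$ on $[0,1]$ by $y(t,\varsigma)=\varsigma y(t)$, so that $\|y\|=\max_{\mathbb T}y$. Products are formed before extending. Let $z^*=(\tau,\operatorname{sign}Y(\tau))$. Define a metric $\rho$ on $\mathbb T$, equal to $\min(1,|t-s|/h)$ for equal signs and to $1$ for opposite signs. Write $[A]$ for the $\rho$-Lipschitz constant of a function $A$ on $\mathbb T$. For an extended function, $[y]\le2\|y\|+h\|y'\|$.

**Lemma 3** (a) *There is a stationary process $\bar Y(x)=C_1^{-1/2}\int\mathcal K(x-y)\,d\mathbb W(y)$ such that, for $q=0,1,2$, the difference $h^qY^{(q)}(t)-\bar Y^{(q)}(t/h)$ has norm $O(n^{-c})$, w.o.p. and in every $L^p$.*

(b) *The pair $(u(M-d_n),\tau)$ converges in law to $\Lambda\otimes\mathrm{Unif}[0,1]$.*

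(c) *For $z,z'\in\mathbb T$, the standard deviation of $Y(z)-Y(z')$ is at least $c_0\rho(z,z')$, with $c_0>0$.*

(d) *W.o.p., $M\ge(1-\eta)u$, and the set $\{|Y|\ge(1-2\eta)u\}$ meets at most $n^{5\eta}$ of the intervals $[ih,(i+1)h]$.*

(e) *Let $w$ be nonrandom, with $\|w-1\|\le\log^{-2}n$ and $\|w'\|\le n^2$. Put $F_w(y)=\max(P\{\|Yw\|\le y\},n^{-2})$. Then $F_w$ is Lipschitz, its right derivative is at most $Cu$, and that derivative has total variation at most $Cu\log n$. Also $u^{-1}F_w'(d_n+x/u)\to\Lambda'(x)$, uniformly in $w$ and in bounded $x$.*

The next lemma controls the second-order effect of an arbitrary perturbation on the maximum. Its proof uses an Ornstein–Uhlenbeck perturbation, a standard device for Gaussian maxima (see Chatterjee 2014). Put

$$\Gamma_s=\sup_{z\in\mathbb T}\{s\rho(z,z^*)-(M-Y(z))\}\ge0.$$

**Lemma 4** (a) *Let $0<s\le c_0$. Let $\vartheta$ be a $[0,1]$-valued functional whose Lipschitz constant for the norm $\|y\|+h^2\|y''\|$ is $O(1)$. Then*

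$$E\{\vartheta(Y)\Gamma_s\}\le Cs^2\log n\cdot P\{\vartheta(Y)>0\}^{1/2}.$$

*In particular, $E\Gamma_s\le Cs^2\log n$.*

(b) *If $[A]+[A']\le s$, then*

$$0\le\max(Y+A)-M-A(z^*)\le\Gamma_s,$$

$$|\max(Y+A+A')-\max(Y+A)-A'(z^*)|\le[A']\,\Gamma_{2s}/s.$$

PROOF. (a) Put $x=s/c_0$ and $Y_x=\sqrt{1-x^2}\,Y+xY^\circ$, where $Y^\circ$ is an independent copy of $Y$. Given $Y$, fix $z$. By Lemma 3(c), the event $x\{Y^\circ(z)-Y^\circ(z^*)\}\ge s\rho(z,z^*)$ has probability at least $p=P\{N(0,1)\ge1\}$. On that event, the nonnegative variable $\|Y_x\|-Y_x(z^*)$ is at least $s\rho(z,z^*)-(M-Y(z))$. Taking the supremum over $z$,

$$p\,\Gamma_s\le E\{\|Y_x\|-Y_x(z^*)\mid Y\}\le E\{\|Y_x\|-M\mid Y\}+x^2M.$$

The pair $(Y,Y_x)$ is exchangeable, so

$$E\{\vartheta(Y)(\|Y_x\|-M)\}=-\tfrac12E\{(\vartheta(Y_x)-\vartheta(Y))(\|Y_x\|-M)\}.$$

Both factors on the right are $O(s\sqrt{\log n})$ in $L^4$, and the first vanishes unless $\vartheta(Y)+\vartheta(Y_x)>0$. The Cauchy–Schwarz inequality gives (a).

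(b) The first claim follows from the definition of $\Gamma_s$. If $z$ maximizes $Y+A$ or $Y+A+A'$, then $M-Y(z)\le s\rho(z,z^*)$, and hence $s\rho(z,z^*)\le\Gamma_{2s}$. The difference of the two maxima lies between the values of $A'$ at the two maximizers. This gives the second claim. □

We now compute the mean increase of the maximum caused by the pilot noise. For $v\in\{1,\sqrt2\}$ let

$$\mu_v(t)=\frac{v\,e_\lambda\,m(v\theta_n(t))}{2\sqrt{g(t)}},\qquad\text{so that}\qquad\Delta_n=u^2\int_0^1(\mu_{\sqrt2}-\mu_1).$$

By Lemma 1, the functions $u^2\mu_v/\Delta_n$ are uniformly bounded and equicontinuous.

**Lemma 5** *For $v\in\{1,\sqrt2\}$,*

$$E\,\big|\,E\{\|Y(1+v\nu)\|\mid Y\}-M-u\mu_v(\tau)\,\big|=o(\Delta_n/u).$$

PROOF. Let $A=vY\nu$ and $J=\|Y+A\|-M-A(z^*)\ge0$. Since $E\{A(z^*)\mid Y\}=0$, we must compare $E(J\mid Y)$ with $u\mu_v(\tau)$. W.o.p., $\|A\|=O(e_\lambda\log n)$ and $[A]=O(r\log n)$.

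*Atypical paths.* Fix a small $\gamma>0$ and put $\widetilde Y=h^2Y''+C_2Y$. Let $\mathcal G$ be the event that

$$\big\||Y|+\gamma|\widetilde Y|\big\|\le(1+C_3\gamma^2)u,\qquad M\ge(1-\gamma^2)u,\qquad\sup_{[0,h]\cup[1-h,1]}|Y|\le u/2.$$

At each point, $\bar Y$ and $\bar Y''+C_2\bar Y$ are uncorrelated. The smooth stationary processes $\bar Y\pm\gamma(\bar Y''+C_2\bar Y)$ therefore have variance $1+O(\gamma^2)$, and their expected norms on $[0,1/h]$ are at most $(1+O(\gamma^2)+o(1))u$.

Choose $C_3$ large, independently of $\gamma$. By Lemma 3(a,b) and Gaussian concentration, all three inequalities hold with slack at least $1$ outside an event of probability $n^{-c(\gamma)}$. If $x$ denotes the smallest slack, then $\vartheta=\min\{1,(1-x)_+\}$ is admissible in Lemma 4(a), equals $1$ off $\mathcal G$, and has $P\{\vartheta>0\}\le n^{-c(\gamma)}$.

If $r^2\le e_\lambda$, use $J\le\Gamma_{r\log^2n}$ w.o.p., together with Lemma 4(a). Otherwise use $J\le2\|A\|$ and the Cauchy–Schwarz inequality. In both cases $E(J;\mathcal G^c)=o(D)$. Also $E\{u\mu_v(\tau);\mathcal G^c\}=o(\Delta_n/u)$.

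*The shape of the peak.* On $\mathcal G$, the point $\tau$ lies in $(h,1-h)$ and $Y'(\tau)=0$. Wherever $|Y|\ge(1-2\gamma^2)u$, we have $|\widetilde Y|\le(C_3+2)\gamma u$, and thus $h^2|Y|''=-(1+O(\gamma))C_2u$. Let $I=\{t:|t-\tau|\le c_1\gamma h\}$, with $c_1$ small and independent of $\gamma$. Integrating from $\tau$ shows that $|Y|$ stays above $(1-2\gamma^2)u$ on $I$, and that

$$M-|Y(t)|=(1+O(\gamma))\frac{uC_2(t-\tau)^2}{2h^2},\qquad|Y'(t)|=O(\gamma u/h),\qquad t\in I. \tag{12}$$

*Distant points.* Define $J_I$ like $J$, but with the maximum restricted to $I$ and to the sign of $Y(\tau)$. All other points of $\mathbb T$ are at distance at least $c_1\gamma$ from $z^*$. Hence, on $\mathcal G$, we have $0\le J-J_I\le\Gamma_{e_\lambda\log^2n}$ w.o.p. By Lemma 4(a) and (10), $E(J-J_I;\mathcal G)=o(D)$.

*The local problem.* Fix a path in $\mathcal G$, and let $U(t)=v|Y(t)|\nu(t)$. Then

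$$E(J_I\mid Y)=E\Big[\max_{t\in I}\{U(t)-(M-|Y(t)|)\}\,\Big|\,Y\Big].$$

Write $\sigma_V^2(x)=E\{V(x)-V(0)\}^2\asymp\min(1,x^2)$. Since $\varphi_t-\varphi_s$ is supported on a set of length $O(\lambda)$, uniformly in $s,t\in I$,

$$\lambda\operatorname{Var}W^\circ(\varphi_t-\varphi_s)=(1+o(1))\,g(\tau)\,\sigma_V^2\big((t-s)/\lambda\big).$$

By (12), the factor $|Y|/g_\lambda$ equals $(1+O(\gamma))u/g(\tau)$ on $I$. Its relative change between $s$ and $t$ is $O(\gamma|t-s|/h)$, which is $O(\gamma)\sigma_V((t-s)/\lambda)$. So $U(t)-U(s)$ has standard deviation

$$(1+O(\gamma))\frac{vue_\lambda}{2\sqrt{g(\tau)}}\,\sigma_V\big((t-s)/\lambda\big).$$

The Sudakov–Fernique inequality says that, of two Gaussian processes with a common mean function, the one with larger increment variances has the larger expected supremum (Vitale 2000). Substituting $t=\tau+\lambda x$, we find that $E(J_I\mid Y)$ lies between two quantities of the form

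$$(1+O(\gamma))\frac{vue_\lambda}{2\sqrt{g(\tau)}}\ E\sup_{|x|\le c_1\gamma h/\lambda}\Big\{V(x)-\frac{x^2}{(1+O(\gamma))\,v\theta_n(\tau)}\Big\}.$$

Outside this range of $x$ the parabola exceeds $c\gamma^2/e_\lambda$, which grows like a power of $n$. Gaussian tail bounds on unit intervals show that removing the restriction costs $O(n^{-2})$. By Lemma 1, both quantities are thus within a factor of $u\mu_v(\tau)$ that is arbitrarily close to one when $\gamma$ is small. Let $n\to\infty$ and then $\gamma\to0$. □

PROOF OF THEOREM 1. We treat the two parts together, with $\iota=0$ for Part (i) and $\iota=1$ for Part (ii). Write $T_0=T$, and let $T_1,\dots,T_B$ be the replicates:

$$T_j=\sup_t\frac{|\alpha_j(\kappa_t)|}{\{\widehat g_n(t)+\iota n^{-1/2}\alpha_j(\varphi_t)\}^{1/2}},\qquad\widehat g_n(t)=g_\lambda(t)+n^{-1/2}\alpha_0(\varphi_t).$$

*Step 1. Separating the two scales.* Divide $\mathbb R$ into cells of length $b=hn^{-\eta}\ge\lambda$, and fix an integer $N\ge8/\eta$. Let $\Pi$ be the orthogonal projection in $L^2(G)$ onto the functions that are polynomials of degree less than $N$ on each cell.

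By Taylor's theorem, $(1-\Pi)\kappa_t$ and its first two $t$-derivatives have $L^2(G)$ norm $O(n^{-5})$. On a cell near $[0,1]$, a polynomial of unit $L^2(G)$ norm is bounded by $Cb^{-1/2}$. Hence $\Pi\varphi_t$ and $\lambda\Pi\partial_t\varphi_t$ have norm $O(b^{-1/2})$.

Take further independent copies $W_j^\circ$ of $W$, and put

$$Y_j(t)=\frac{W_j(\Pi\kappa_t)+W_j^\circ((1-\Pi)\kappa_t)}{\sqrt{g_\lambda(t)}},\qquad\nu_j(t)=-\frac{W_j((1-\Pi)\varphi_t)+W_j^\circ(\Pi\varphi_t)}{2\sqrt n\,g_\lambda(t)}.$$

Since $\Pi1=1$, the processes $W_j\circ\Pi$ and $W_j\circ(1-\Pi)$ are independent. So all the $Y_j$ and $\nu_j$ are independent, with the laws in (11). Define $M_j,\tau_j,z_j^*$ from $Y_j$, and let

$$R_j(t)=\frac{\alpha_j(\kappa_t)}{\sqrt{g_\lambda(t)}}-Y_j(t),\qquad\omega_j(t)=-\frac{(W_j-W_j^\circ)(\Pi\varphi_t)}{2\sqrt n\,g_\lambda(t)}.$$

Lemma 2 and the projection bounds give

$$\|R_j\|+h\|R_j'\|\prec e_h,\qquad\|\omega_j\|+\lambda\|\omega_j'\|\prec e_h. \tag{13}$$

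Lemma 2 and a Taylor expansion give, uniformly in $t$,

$$\sqrt{g_\lambda}\,\{\widehat g_n+\iota n^{-1/2}\alpha_j(\varphi_t)\}^{-1/2}=1+\nu_0+\omega_0+\iota(\nu_j+\omega_j)+O_\prec(e_\lambda^2). \tag{14}$$

Consequently $T_j=S_j+O_\prec(e_h+e_\lambda^2)$ for $0\le j\le B$, where

$$S_0=\|Y_0(1+\nu_0)\|,\qquad S_j=\|Y_j(1+\nu_0+\iota\nu_j)\|,\quad1\le j\le B.$$

*Step 2. The Gaussian model.* Let $S_{(k)}$ be the $k$th smallest of $S_1,\dots,S_B$. Call $\nu_j$ good if $\|\nu_j\|\le e_\lambda\log n$ and $\|\nu_j'\|\le n$, which holds w.o.p. Given $\nu_0$, the $S_j$ are independent. For good $\nu_0$, Lemma 3(e) gives

$$\sup_yP\{|S_0-y|\le s\mid\nu_0\}\le Cus+n^{-2}. \tag{15}$$

If $\iota=0$, then $S_0,\dots,S_B$ are conditionally iid. Hence $P\{S_0\le S_{(k)}\}=k/(B+1)+O(n^{-2})$.

Now let $\iota=1$. Introduce $S_0^\circ=\|Y_0(1+\nu_0+\nu^\circ)\|$, where $\nu^\circ$ is another independent copy of $\nu$. This time $S_0^\circ,S_1,\dots,S_B$ are conditionally iid. Let $\chi(x)=P\{\mathrm{Bin}(B,x)\ge k\}$, regarded as a polynomial in $x$. For good $\nu_0$, let $\bar F$ be the average of $F_{1+\nu_0+\nu_1}$ over good $\nu_1$, and put $Q=\chi\circ\bar F$. For other $\nu_0$ put $Q=0$. For good $\nu_0$ we have $Q(y)=P\{S_{(k)}<y\mid\nu_0\}+O(n^{-2})$, and so

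$$P\{S_0\le S_{(k)}\}-\frac k{B+1}=E\{Q(S_0^\circ)-Q(S_0)\}+O(n^{-2}).$$

W.o.p., $|S_0^\circ-S_0|\le s:=e_\lambda\log^2n$. In that case

$$|Q(S_0^\circ)-Q(S_0)-Q'(S_0)(S_0^\circ-S_0)|\le s\int1\{|y-S_0|\le s\}\,|dQ'|(y).$$

By Lemma 3(e) and (15), the right side has expectation $O(s^2\log^2n)=o(D)$. What remains is $E\{Q'(S_0)J_0\}$, where $J_0=E(S_0^\circ-S_0\mid Y_0,\nu_0)$.

Jensen's inequality gives $J_0\ge0$. Since $\nu_0+\nu^\circ$ has the law of $\sqrt2\,\nu$, Lemma 5 gives

$$E(J_0\mid Y_0)=u(\mu_{\sqrt2}-\mu_1)(\tau_0)+o_{L^1}(\Delta_n/u).$$

Put $x_n=u(M_0-d_n)$ and $\zeta=(\chi\circ\Lambda)'$. For each fixed $x_0$, Lemma 3(e) shows that, uniformly in good $\nu_0$,

$$|u^{-1}Q'(S_0)-\zeta(x_n)|\le o(1)+C\,1\{|x_n|>x_0\}.$$

The right side depends only on $Y_0$. We multiply by $J_0\ge0$, take expectations, and let $n\to\infty$ and then $x_0\to\infty$. Using Lemma 3(b) and equicontinuity, we obtain

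$$E\{Q'(S_0)J_0\}=u^2E\{\zeta(x_n)(\mu_{\sqrt2}-\mu_1)(\tau_0)\}+o(\Delta_n)=\Big(\int\zeta\,d\Lambda+o(1)\Big)\Delta_n.$$

Finally, $\Lambda'=-\Lambda\log\Lambda$, and $\chi'$ is the Beta$(k,B+1-k)$ density. Therefore

$$\int\zeta\,d\Lambda=-\int_0^1\chi'(x)\,x\log x\,dx=\frac k{B+1}\sum_{j=k+1}^{B+1}\frac1j.$$

Thus (8) and (9) hold for the $S_j$. It remains to show that

$$\mathcal D:=P\{T_0\le T_{(k)}\}-P\{S_0\le S_{(k)}\}=O(n^{-c}D). \tag{16}$$

*Step 3. Proof of (16) under (a).* W.o.p., the two events agree unless $|S_0-S_j|\le n^{C\eta}(e_h+e_\lambda^2)$ for some $j\ge1$. By (15) and conditional independence,

$$\mathcal D\prec e_h+e_\lambda^2. \tag{17}$$

For small $\eta$, this and (10) give (16).

In the remaining steps (b) holds and (a) fails, so that $D=r^2\le e_\lambda$.

*Step 4. Replacing the indicator by a smooth function.* Let $\mathcal I$ be the union of the cells contained in a small fixed neighborhood of $[0,1]$, so that $g\ge c$ on $\mathcal I$ and $G(\mathcal I)\le1-c$. Let $\boldsymbol\pi$ be the vector of the $L^2(G)$-orthonormal polynomials of degree less than $N$ on these cells, each extended by zero. Then $|\boldsymbol\pi(x)|^2\le C/b$.

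The covariance matrix of $\boldsymbol\pi(X_1)$ is $\Sigma=\mathrm{Id}-(G\boldsymbol\pi)(G\boldsymbol\pi)^\top$. Since $|G\boldsymbol\pi|^2=G(\mathcal I)$, its eigenvalues lie in $[c,1]$. Bernstein's inequality on each cell shows that the sample covariance $\widehat\Sigma$ satisfies $\|\widehat\Sigma-\Sigma\|_{\rm op}\prec e_h$.

Let $\mathbf a_t$ be the coefficient vector of $\Pi\kappa_t$, with the cells farther than $hn^\eta$ from $t$ deleted. Then $|\mathbf a_t|\le C$, and Taylor's theorem and rapid decrease give

$$\sup_{t,x}|\kappa_t(x)-\mathbf a_t^\top\boldsymbol\pi(x)|=O(n^{-5}). \tag{18}$$

Fix $j\ge1$. Given the data, $\alpha_j$ is Gaussian, and $\mathbf x=\alpha_j(\boldsymbol\pi)\sim N(0,\widehat\Sigma)$. The function

$$\varpi_j(t)=-\iota\,\alpha_j(\Pi\varphi_t)/(2\sqrt n\,g_\lambda(t))$$

has norm $O_\prec(e_h)$, and each of its values is linear in $O(1)$ coordinates of $\mathbf x$.

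Regress $\alpha_j((1-\Pi)\varphi_t)$ on $\mathbf x$, given the data, and call the residual $\varrho(t)$. The population covariance of $(1-\Pi)\varphi_t$ and $\boldsymbol\pi$ is zero. Only $O(1)$ of the products $\pi_l(1-\Pi)\varphi_t$ are nonzero, and each has variance $O((b\lambda)^{-1})$ and is bounded by $Cb^{-1/2}\lambda^{-1}$. By Bernstein's inequality, the sample covariance vector has norm $O_\prec(e_\lambda h^{-1/2})$, uniformly in $t$. The fitted part of the regression, divided by $\sqrt n$, is therefore $O_\prec(e_\lambda e_h)$.

Put $w=(\widehat g_n+\iota n^{-1/2}\varrho)^{-1/2}$, which is independent of $\mathbf x$ given the data. We have shown that

$$\{\widehat g_n+\iota n^{-1/2}\alpha_j(\varphi_t)\}^{-1/2}=w(1+\varpi_j)+O_\prec(e_\lambda^2). \tag{19}$$

Define

$$\Theta_j=\sup_t\{|\mathbf a_t^\top\mathbf x|\,w(t)+T_0\,\varpi_j(t)\},$$

which is positively homogeneous in $\mathbf x$. We have $(1+\varpi_j)^{-1}=1-\varpi_j+O_\prec(e_h^2)$. So (18) and (19) show that, w.o.p. and with $s=n^{C\eta}e_\lambda^2$,

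$$1\{\Theta_j\le T_0-s\}\le1\{T_j<T_0\}\le1\{\Theta_j\le T_0+s\}. \tag{20}$$

We next show that the conditional law of $\Theta_j$ is essentially smooth. Write $\mathbf x=\mathbf x'+n^{-\eta}\mathbf x''$, with conditionally independent $\mathbf x'\sim N(0,\widehat\Sigma-n^{-2\eta}\mathrm{Id})$ and $\mathbf x''\sim N(0,\mathrm{Id})$. Let $\mathcal F$ be generated by the data, $\varrho$ and $\mathbf x'$, and put

$$\mathcal T=\{t:|\mathbf a_t^\top\mathbf x'|\,w(t)\ge(1-3\eta/2)u\}.$$

W.o.p., both $|\mathbf a_t^\top\mathbf x'|w(t)$ and the function maximized in $\Theta_j$ equal $|Y_j(t)|+o(1)$, uniformly in $t$. By Lemma 3(d), w.o.p. the set $\mathcal T$ meets at most $n^{5\eta}$ intervals $[ih,(i+1)h]$, and $\Theta_j$ equals the supremum $\Theta'$ restricted to $\mathcal T$.

Given $\mathcal F$, the homogeneous function $\Theta'$ then involves only $d\le n^{8\eta}$ coordinates. After multiplication by $n^\eta$, these have the density $p$ of $N(\mathbf m,\mathrm{Id})$, with $|\mathbf m|^2\le n^{11\eta}$ w.o.p. By homogeneity there is a set $\mathcal A$, not depending on $x$, such that

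$$P\{\Theta'\le e^x\mid\mathcal F\}=\int_{\mathcal A}e^{xd}p(e^x\mathbf y)\,d\mathbf y.$$

The $q$th derivative in $x$ is bounded by the $L^1$ norm of $(d+\mathbf y\cdot\nabla)^qp$. This function is $p$ times a fixed polynomial of degree at most $q$ in $d$, $|\mathbf m|^2$, $\mathbf m\cdot(\mathbf y-\mathbf m)$ and $|\mathbf y-\mathbf m|^2$. Thus, on $[1,\infty)$, the conditional distribution function of $\Theta'$ has $q$th derivative $O(n^{11\eta q})$.

Take $q\ge2/\eta$. Let $\mathsf K$ be the primitive, vanishing at $-\infty$, of a smooth compactly supported kernel of order $q$. Smoothing with this kernel at scale $n^{-12\eta}$ changes the distribution function on $[2,\infty)$ by $O(n^{-2})$. Since $T_0\ge3$ w.o.p., (20) gives

$$E\,\big|P\{T_j<T_0\mid\text{data}\}-E\{\mathsf K(n^{12\eta}(T_0-\Theta_j))\mid\text{data}\}\big|\prec e_\lambda^2.$$

The same argument applies to $P\{S_j<S_0\mid Y_0,\nu_0\}$. There we take $\mathbf x=W_j(\boldsymbol\pi)$, $w=(1+\nu_0+\iota\nu_j)/\sqrt{g_\lambda}$ and $\varpi_j=0$.

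With $\mathsf K_j=\mathsf K(n^{12\eta}(y_0-y_j))$, define

$$\Xi(y_0,\dots,y_B)=\sum_{\mathcal J\subset\{1,\dots,B\},\ |\mathcal J|<k}\ \prod_{j\in\mathcal J}\mathsf K_j\prod_{j\notin\mathcal J}(1-\mathsf K_j).$$

This function is bounded, and its first and second derivatives are $O_\prec(1)$. Put $\Theta_0=T_0$, and write $\boldsymbol\Theta,\mathbf S,\mathbf M$ for the vectors indexed by $0,\dots,B$. The replicates are conditionally iid in both models, and $\chi$ is a polynomial. Therefore

$$\mathcal D=E\,\Xi(\boldsymbol\Theta)-E\,\Xi(\mathbf S)+O_\prec(e_\lambda^2). \tag{21}$$

*Step 5. Linearization and symmetry.* Define $\bar\varpi_j$ like $\varpi_j$, with $W_j$ in place of $\alpha_j$. By Lemma 2, $\|\varpi_j-\bar\varpi_j\|\prec e_h^2$. Also $T_0=M_0+O_\prec(e_\lambda)$. Comparing (14) with (19) gives

$$\Theta_j=\max_{\mathbb T}(Y_j+A_j+R_j+\Omega_j)+O_\prec(e_\lambda^2),\qquad S_j=\max_{\mathbb T}(Y_j+A_j).$$

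Here $A_0=Y_0\nu_0$ and $\Omega_0=Y_0\omega_0$, while for $j\ge1$,

$$A_j=Y_j(\nu_0+\iota\nu_j),\qquad\Omega_j(t,\varsigma)=\varsigma Y_j(t)(\omega_0+\iota\omega_j-\bar\varpi_j)(t)+M_0\bar\varpi_j(t).$$

We have $[A_j]\prec r$. By (13), whose second bound also holds for $\bar\varpi_j$, we have $[R_j+\Omega_j]\prec e_hh/\lambda=r\sqrt{\lambda/h}$. Lemma 4 with $s=n^{C\eta}r$ yields

$$E\,|\Theta_j-S_j-R_j(z_j^*)-\Omega_j(z_j^*)|\prec r^2\sqrt{\lambda/h},$$

where the exceptional event is omitted. We have used $e_\lambda^2=r^2\lambda^2/h^2$.

Since $\Theta_j-S_j\prec e_h+e_\lambda^2$ and $S_j-M_j\prec e_\lambda$, Taylor's theorem turns (21) into

$$\mathcal D=\sum_jE\big[\partial_j\Xi(\mathbf M)\{R_j(z_j^*)+\Omega_j(z_j^*)\}\big]+O_\prec\big(r^2\sqrt{\lambda/h}\big).$$

Reversing the signs of all the $W_j$ and $W_j^\circ$ preserves their law, $\mathbf M$ and the $\tau_j$. It reverses the sign of each $\Omega_j(z_j^*)$, so those terms have expectation zero. Hence

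$$\mathcal D=\mathcal L(\mathbf R)+O_\prec\big(r^2\sqrt{\lambda/h}\big),\qquad\mathcal L(\mathbf R)=\sum_jE\{\partial_j\Xi(\mathbf M)R_j(z_j^*)\}. \tag{22}$$

*Step 6. The bound $\mathcal L(\mathbf R)\prec e_h^2$.* The pilot noise no longer appears. We combine a decomposition in the spirit of Bergström (1944) with Lindeberg's method. Let $\mathbf Y=(Y_0,\dots,Y_B)$, and define the even functional $\Psi(y_0,\dots,y_B)=\Xi(\|y_0\|,\dots,\|y_B\|)$.

Let $\mathbf R$ be *any* random perturbation that satisfies the first bound in (13), however it depends on $\mathbf Y$. Lemma 4 and Taylor's theorem give

$$E\Psi(\mathbf Y+\mathbf R)-E\Psi(\mathbf Y)=\mathcal L(\mathbf R)+O_\prec(e_h^2). \tag{23}$$

Note that $\mathcal L$ is linear. Consider the iid summands

$$\mathbf v_i(t)=(1,\xi_{i1},\dots,\xi_{iB})\,\frac{\kappa_t(X_i)-G\kappa_t}{\sqrt{ng_\lambda(t)}},\qquad\mathbf Z_l=\sum_{i\le l}\mathbf v_i.$$

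With the $R_j$ of Step 1, we have $\mathbf Z_n=\mathbf Y+\mathbf R+\mathbf R^\circ$, where $R_0^\circ=0$ and $R_j^\circ=\bar\xi_j(Y_0+R_0)$. The perturbation $\mathbf R^\circ$ satisfies the first bound in (13). By the independence of the $\bar\xi_j$, we have $\mathcal L(\mathbf R^\circ)=0$.

Let $\mathbf N_l$ denote an independent process with the law of $\sqrt{l/n}\,\mathbf Y$, which has the covariance of $\mathbf Z_l$. Put

$$\varepsilon_l=E\Psi(\mathbf Z_l+\mathbf N_{n-l})-E\Psi(\mathbf Y).$$

Then (23) gives $\mathcal L(\mathbf R)=\varepsilon_n+O_\prec(e_h^2)$.

Split the sample into three groups of sizes $l_1,l_2,l_3=n/3+O(1)$, and couple each group separately by Lemma 2. Applying (23) to each coupling error and to their sum gives

$$\varepsilon_n=\varepsilon_{l_1}+\varepsilon_{l_2}+\varepsilon_{l_3}+O_\prec(e_h^2).$$

Let $l$ be one of these sizes. Apply the same argument to $\mathbf Z_l$ and to $-\mathbf Z_l'$, where $\mathbf Z_l'$ is an independent copy. Since $\Psi$ is even,

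$$2\varepsilon_l=E\Psi(\mathbf Z_l-\mathbf Z_l'+\mathbf N_{n-2l})-E\Psi(\mathbf Y)+O_\prec(e_h^2). \tag{24}$$

The summands in (24) are symmetric, and a fixed fraction of the variance is already Gaussian.

By (18) we may pass, at a cost $O(n^{-2})$, to coefficient vectors. Thus we replace $\mathbf v_i$ by $n^{-1/2}(1,\xi_{i1},\dots,\xi_{iB})\otimes(\boldsymbol\pi(X_i)-G\boldsymbol\pi)$, and regard $\Psi$ as a Lipschitz function on Euclidean space. Let $\mathbf s=\mathbf v_1-\mathbf v_1'$, with blocks $\mathbf s_0,\dots,\mathbf s_B$. Then $|\mathbf s|\prec e_h$. Since $G|\kappa_t|\le C\sqrt h$, we also have $\sup_tE|\mathbf a_t^\top\mathbf s_j|\le C\sqrt{h/n}$.

At almost every $\mathbf y$, each block of $\nabla\Psi(\mathbf y)$ is $O_\prec(1)$ times a vector in the closure of $\{\mathbf a_t\}$. Hence, uniformly in such $\mathbf y$,

$$E|\nabla\Psi(\mathbf y)\cdot\mathbf s|\prec\sqrt{h/n}. \tag{25}$$

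The vector $\mathbf N=\mathbf N_{n-2l}$ has covariance at least $c\,\mathrm{Id}$. Let $\langle\cdot,\cdot\rangle$ be the inner product given by the inverse covariance, and put $\bar\Psi(\mathbf y)=E\Psi(\mathbf y+\mathbf N)$. A Gaussian change of measure gives

$$\frac d{dx}\bar\Psi(\mathbf y+x\mathbf s)=E\Big[\nabla\Psi(\mathbf y+\mathbf N)\cdot\mathbf s\ \exp\{x\langle\mathbf s,\mathbf N\rangle-x^2\langle\mathbf s,\mathbf s\rangle/2\}\ \Big|\ \mathbf s\Big].$$

For $0\le x\le1$, the third $x$-derivative of the exponential is $O_\prec(e_h^3)$. Its $L^1$ norm given $\mathbf s$ is always $O(|\mathbf s|^3)$, and so is its $L^2$ norm when $|\mathbf s|\le1$. The exceptional event is therefore negligible. Integrating over $\mathbf s$ first and using (25), we find, uniformly in $\mathbf y$ and $x$,

$$E\Big|\frac{d^4}{dx^4}\bar\Psi(\mathbf y+x\mathbf s)\Big|\prec\sqrt{h/n}\;e_h^3=e_h^2/n.$$

The same calculation gives $E|\partial_{\mathbf s}^2\partial_{\mathbf s'}^2\bar\Psi(\mathbf y)|\prec e_h^2/n$ for an independent copy $\mathbf s'$. By symmetry of $\mathbf s$,

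$$E\bar\Psi(\mathbf y+\mathbf s)=\bar\Psi(\mathbf y)+\tfrac12E\partial_{\mathbf s}^2\bar\Psi(\mathbf y)+O_\prec(e_h^2/n).$$

The same expansion holds for a Gaussian increment with the covariance of $\mathbf s$. To see this, expand the heat semigroup with generator $\frac12E\partial_{\mathbf s}^2$ and use the mixed derivative bound.

Replacing the $l$ summands in (24) one at a time now gives $\varepsilon_l\prec e_h^2$. Hence $\mathcal L(\mathbf R)\prec e_h^2$. By (22), $\mathcal D\prec D\sqrt{\lambda/h}$, and (16) follows for small $\eta$.

*Step 7. The bias.* Under the stated bias condition, centering at $f^{(\ell)}$ changes $T_0$ by $O(n^{-c}\Delta_n)$ w.o.p. This adds $O_\prec(n^{-c}\Delta_n)$ to (17) and (22). Step 4 is unaffected, because it uses only that $T_0$ is a function of the data with $T_0=M_0+O_\prec(e_\lambda)$. Taking $\eta$ small completes the proof. □

## Appendix

PROOF OF LEMMA 1. Gaussian tail bounds on unit intervals show that $m$ is finite. It is nondecreasing in $\theta$ and convex in $1/\theta$, hence continuous. Write

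$$m(\theta)/\theta=E\sup_y\{(V(\theta y)-V(0))/\theta-y^2\}.$$

The supremum over $|\theta y|\le1$ is at most $\sup_{[-1,1]}(V')^2/4$, and it tends almost surely to $V'(0)^2/4$ as $\theta\to0$. The range $|\theta y|>1$ contributes $o(1)$, by the same tail bounds. Since $EV'(0)^2=\|\mathcal H'\|_2^2$, we obtain the behavior at zero, and with it positivity.

The process $V$ is smooth, stationary and finitely dependent. Therefore $E\sup_{|x|\le L}V(x)\sim\|\mathcal H\|_2\sqrt{2\log L}$. As $\theta\to\infty$, the choice $L=\sqrt\theta$ gives the lower bound for $m$. The choice $L=\sqrt\theta\log\theta$ gives the upper bound, because larger $|x|$ contribute $o(1)$. The last assertion follows from continuity and the two asymptotic formulas. □

PROOF OF LEMMA 2. By integration by parts, it suffices to approximate the distribution functions of the $\alpha_j$. Komlós et al. (1975) approximate the empirical process by a Brownian bridge with error $O(n^{-1/2}\log n)$ w.o.p. This handles $\alpha_0$.

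They also approximate the first $n$ partial sums of variables satisfying A4 by Gaussian partial sums, with error $O(\log n)$ w.o.p. Condition on the data, and apply this to the weights arranged in the order of the $X_i$. It replaces the distribution function of $\alpha_j$ by a Brownian bridge evaluated at $G_n(-\infty,x]$, with error $O(n^{-1/2}\log n)$.

Transform the data to be uniform, and call their empirical measure $\mu$. W.o.p., $\mu(I)=|I|+O(\sqrt{|I|\log n/n})$ for every dyadic interval with $|I|\ge n^{-1}\log^2n$. The increments $\mathbb B_\mu(I)$ of the time-changed bridge can be generated from $\mathbb B_\mu([0,1])=0$ by

$$\mathbb B_\mu(I')=p_I\,\mathbb B_\mu(I)+\sqrt{p_I(1-p_I)\mu(I)}\;N_I,\qquad p_I=\mu(I')/\mu(I).$$

Here $I'$ is the left half of $I$, and the $N_I$ are independent standard normals, independent of the data. Using the same $N_I$ with Lebesgue measure generates a bridge that is independent of the data.

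W.o.p., the discrepancy between the two increments on either half of $I$ is at most half the discrepancy on $I$, plus $O(n^{-1/2}\log n)$. So it is $O(n^{-1/2}\log n)$ on all these dyadic intervals. Summing over $O(\log n)$ levels, and adding the oscillation $O(n^{-1/2}\log^{3/2}n)$ on the finest intervals, gives the stated rate.

Carry out the constructions independently given the data. For Gaussian weights, each $\alpha_j$ depends only on the data and the centered weights, which are independent of $\bar\xi_j$. □

PROOF OF LEMMA 3. (a) Represent $W(\phi)=\int\phi\sqrt g\,d\mathbb W-G\phi\int\sqrt g\,d\mathbb W$. Dropping the second term of $W(\kappa_t)$ costs $O(\sqrt h)$ in $L^2$. By A1 and A2, replacing $\sqrt{g(x)/g_\lambda(t)}$ by $1$ costs $O(h)$, and replacing $\mathcal K_n$ by $\mathcal K$ costs $O(h^c)$. The same holds for two scaled derivatives, because $g_\lambda$ is bounded in $C^2$. Now rescale $\mathbb W$.

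(b) The covariance of $\bar Y$ is $1-C_2x^2/2+o(x^2)$ at zero and $O(x^{-2})$ at infinity. For such a process and any interval $I\subset[0,1]$,

$$P\Big\{\sup_{t\in I}|\bar Y(t/h)|\le d_n+x/u\Big\}\to\Lambda(x)^{|I|}$$

(Leadbetter et al. 1983, Sec. 11.1). Truncating $\mathcal K$ smoothly to $|x|\le\log^2n$ changes $\bar Y$ on $[0,1/h]$ by $O(\log^{-5/2}n)=o(1/u)$ w.o.p., and makes it $(2\log^2n)$-dependent. Maxima over disjoint closed intervals are therefore asymptotically independent. Together with (a), this gives (b).

(c) For equal signs and small $|t-s|/h$, use Taylor's theorem in $L^2$, with $\operatorname{Var}(hY')\to C_2$ and $\operatorname{Var}(h^2Y'')=O(1)$. The correlation function of $\bar Y$ is the characteristic function of a density. It is thus positive near zero, and its modulus is bounded away from $1$ outside any neighborhood of zero. By (a), this handles all other pairs.

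(d) It suffices to consider the truncated process, with the levels changed by $o(1)$. It has $h^{-1+o(1)}$ independent values, each exceeding the level $(1-\eta)u$ with probability $h^{(1-\eta)^2+o(1)}$. The probability that none does so is at most $\exp(-h^{-\eta})$.

By Gaussian concentration, the expected number of unit intervals on which its modulus reaches $(1-2\eta)u$ is at most $h^{-4\eta}$. These intervals fall into $O(\log^2n)$ families, with independence within each family. Chernoff's inequality gives the second claim.

(e) Let $F(y)=P\{\|Yw\|\le y\}$. Nazarov's inequality states that the maximum of $p$ centered jointly Gaussian variables, with variances at least $s_0^2$, lies in an interval of length $s$ with probability at most $s(\sqrt{2\log p}+2)/s_0$ (see Chernozhukov et al. 2017). Applied on a grid of mesh $n^{-10}$, it gives $F(y)-F(y-s)\le Cus$ for $s\ge n^{-3}$.

The function $F$ is log-concave, because Gaussian measures are log-concave (Borell 1974). If $F(y)\ge n^{-2}$ and $s=n^{-3}$, then $F(y-s)\ge F(y)/2$, and so

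$$\frac{F'(y)}{F(y)}\le\frac1s\log\frac{F(y)}{F(y-s)}\le\frac{2Cu}{F(y)}.$$

This bounds $F_w'$. Since $F'/F$ is nonincreasing, the upward variation of $F'=F\cdot(F'/F)$ on $\{F\ge n^{-2}\}$ is at most $\int F'\,dF/F=O(u\log n)$. The bound on the total variation follows.

By (b), the concave functions $\log F(d_n+x/u)$ converge to $\log\Lambda(x)$, uniformly in $w$. The limit is continuously differentiable, so their derivatives converge locally uniformly. □
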